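\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sph}{S^{d-1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}

\title{Lower Bounds for Extreme Geometric Quantiles in Almost Every Direction, with a Sharp Integral Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Singha, Kratz and Vadlamani bounded the norm of an extreme geometric quantile of order $\alpha$ from below by the smallest directional quantile of the distribution. We ask when the smallest can be replaced by the largest. Let $d\ge2$ and take the directional quantiles at level $1-(1-\alpha)\omega(\alpha)$, where $\omega\ge1$ is nondecreasing and $(1-\alpha)\omega(\alpha)\to0$. If $\int_0^1\omega(\alpha)^{-(d-1)/2}(1-\alpha)^{-1}d\alpha$ converges, the stronger bound holds for every distribution on $\real^d$ not carried by a line, in almost every direction, once $\alpha$ is close enough to $1$. If the integral diverges, we construct a distribution with a positive density for which the bound fails in \emph{every} direction, along a sequence of orders tending to $1$. Both statements follow from an exact series test for each prescribed law of the norm with infinite second moment. When the norm has tail index $\beta\in(0,2)$, we also characterize the sets of directions on which the lower growth exponent can be smaller than $1/\beta$. They are the countable unions of the sets that Hyllengren introduced in Nevanlinna theory.
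\end{abstract}

\section{Introduction}

The geometric quantiles of Chaudhuri \cite{Chaudhuri} attach a point $q_X(\alpha u)$ to a random vector $X$, an order $\alpha\in[0,1)$ and a direction $u$. They exist without moment assumptions and determine the law of $X$ \cite{Koltchinskii}. A comparison with transport-based quantiles can be found in \cite{HallinKonen}.

A basic question is what their growth, as $\alpha\to1$, says about the tails of $X$. Unless $X$ is carried by a line, $q_X(\alpha u)$ escapes to infinity in the direction $u$ \cite{GS2017,PV}. Girard and Stupfler found the rate in two settings. It is $(1-\alpha)^{-1/2}$ under a finite second moment \cite{GS2017}. Under multivariate regular variation (MRV) assumptions on the density, with tail index $\beta<2$, the exponent $1/2$ becomes $1/\beta$ \cite{GS2015}.

The closest earlier work is that of Singha, Kratz and Vadlamani \cite{SKV}, who dispense with both assumptions. Their upper bound uses a quantile of $\|X\|$, and so reflects the heaviest tail of $X$. Their lower bound \cite[Theorem 3.7]{SKV} reflects the lightest one. For a continuous, fully supported $X$ with Tukey median $\theta$, and $\alpha$ close to $1$, it reads
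\begin{equation}\label{eq:SKV}
\|q_X(\alpha u)-\theta\|\ \ge\ \min_{\|w\|=1}\Big|Q_{w^\top X}\Big(1-\frac{1-\alpha^2}{M_\gamma}\Big)-w^\top\theta\Big|,
\end{equation}
where $Q$ denotes a univariate quantile and the constant $M_\gamma$ depends on $X$. The two bounds can differ by a power of $1-\alpha$.

We study how far this gap can be closed. The minimum in \eqref{eq:SKV} can be replaced by a supremum, for almost every $u$ and all $\alpha$ beyond a threshold depending on $u$, provided that $1/M_\gamma$ is replaced by
\[
\Big(\log\frac1{1-\alpha}\Big)^{\kappa}\qquad\text{with}\qquad\kappa>\frac2{d-1}.
\]
Our main construction shows that this price has to be paid. For $\kappa=2/(d-1)$, and hence for every constant, there is a distribution with a positive density for which the stronger bound fails, at orders arbitrarily close to $1$, in every direction.

The mechanism is as follows. When the second moment is infinite, an extreme contour has the size dictated by the heaviest tail, except possibly in a dent around one axis. The axis can move as $\alpha\to1$, but a deep dent is narrow and must move slowly. Whether it can visit all directions infinitely often is decided by a series, as in the theorems of Khintchine and Jarn\'ik in Diophantine approximation \cite{Khintchine,Jarnik}. We identify this series for every law of $\|X\|$ with infinite second moment. To our knowledge, such exceptional directions of geometric quantiles have not been studied before.

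{\it Notation.} We work in Euclidean space $\real^d$, $d\ge2$, with unit sphere $\sph$. We write $\calH^s$ for $s$-dimensional Hausdorff measure, and ``almost every direction'' refers to $\calH^{d-1}$. For a real random variable $Y$, we set $Q_Y(p)=\inf\{t:\pr(Y>t)<1-p\}$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

{\it Structure of the paper.} Section~\ref{sec:prelim} introduces the scale on which quantiles are measured. Section~\ref{sec:main} gives a two-sided bound, the series and integral tests, and the construction. Section~\ref{sec:index} describes the directions with an exceptional growth exponent. Appendix~\ref{app} contains an explicit planar example.

\section{Preliminaries}\label{sec:prelim}

Throughout, the law of $X$ is not carried by a line. Atoms are allowed.

\begin{definition}[Geometric quantile \cite{Chaudhuri}]
For $0\le\alpha<1$ and $u\in\sph$, the point $q_X(\alpha u)$ is the minimiser of $q\mapsto\E[\|X-q\|-\|X\|]-\langle\alpha u,q\rangle$.
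\end{definition}

The minimiser exists and is unique \cite[Theorem 1]{PV}. We use the first-order condition in the following form. For $q=q_X(\alpha u)$, there is a function $V=V(X)$ such that
\begin{equation}\label{eq:foc}
\|V\|\le1,\qquad q-X=\|q-X\|\,V,\qquad \E V=\alpha u .
\end{equation}
Indeed, put $V=(q-X)/\|q-X\|$ on $\{X\ne q\}$, and let $y=\E[V;X\neq q]$ and $p=\pr(X=q)$. The derivative of the objective at $q$ in any direction $h$ is $\langle y-\alpha u,h\rangle+p\|h\|\ge0$. Hence $\|\alpha u-y\|\le p$, and if $p>0$ we set $V=(\alpha u-y)/p$ on $\{X=q\}$.

Write $R=\|X\|$. For a law $\mu$ on $[0,\infty)$, let $\calP(\mu)$ be the class of random vectors $X$, not carried by a line, with $R\sim\mu$. The objects in the next two definitions depend only on $\mu$.

\begin{definition}[Radial scale]
For $r,\varepsilon>0$, and with $\sup\emptyset=0$, let
\[
\Psi(r)=\E\min\Big(1,\frac{R^2}{r^2}\Big),\qquad a(\varepsilon)=\sup\{r>0:\Psi(r)\ge\varepsilon\}.
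\]
\end{definition}

These functions are classical in the study of random walks without moments; see \cite{Pruitt}. The function $\Psi$ is positive, continuous and nonincreasing, with limit $0$. The function $r^2\Psi(r)=2\int_0^rt\,\pr(R>t)\,dt$ is nondecreasing, with limit $\E R^2$. Consequently $a(\varepsilon)\to\infty$ as $\varepsilon\to0$, and for $r>0$ and $A\ge1$,
\begin{equation}\label{eq:a}
r\le a(\varepsilon)\iff\Psi(r)\ge\varepsilon,\qquad\qquad a(\varepsilon/A^2)\ge A\,a(\varepsilon).
\end{equation}
Since $\pr(R\ge r)\le\Psi(r)<\varepsilon$ for $r>a(\varepsilon)$, the scale dominates all directional quantiles:
\begin{equation}\label{eq:aQ}
\sup_{\|w\|=1}|Q_{w^\top X}(1-\varepsilon)|\le a(\varepsilon),\qquad0<\varepsilon\le\tfrac12 .
\end{equation}
Treating small and large values of $R$ separately, we also get, for $0<\rho_-\le\rho\le\rho_+$,
\begin{equation}\label{eq:local}
\E\Big[\min\Big(1,\frac{R^2}{\rho^2}\Big);\,R\notin[\rho_-,\rho_+)\Big]\le\frac{\rho_-^2\Psi(\rho_-)}{\rho^2}+\Psi(\rho_+).
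\end{equation}

\begin{definition}[Critical radii and orders]
Suppose $\E R^2=\infty$. Let $r_0=1$, and let $r_{n+1}$ be the smallest $r>r_n$ such that
\begin{equation}\label{eq:rn}
\Psi(r)\le\tfrac12\Psi(r_n)\qquad\text{and}\qquad r^2\Psi(r)\ge2r_n^2\Psi(r_n).
\end{equation}
Set $\alpha_n=1-\Psi(r_n)$.
\end{definition}

This is the usual discretisation of a quasi-concave function in interpolation theory \cite{BK}. We have $r_n\to\infty$ and $\alpha_n\ge1-2^{-n}$. By continuity, at least one inequality in \eqref{eq:rn} is an equality at $r=r_{n+1}$. Moreover, for all $n,N\ge0$,
\begin{equation}\label{eq:shell}
\E\Big[\min\Big(1,\frac{R^2}{r_N^2}\Big);\,r_n\le R<r_{n+1}\Big]\le2^{1-|n-N|}\,\Psi(r_N),
\end{equation}
because the left side is at most $\Psi(r_n)$ if $n\ge N$, and at most $r_{n+1}^2\Psi(r_{n+1})/r_N^2$ if $n<N$.

\begin{definition}[Penalty]
A \emph{penalty} is a nondecreasing function $\omega:[0,1)\to[1,\infty)$ such that $(1-\alpha)\omega(\alpha)\to0$ as $\alpha\to1$.
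\end{definition}

The level in \eqref{eq:SKV} is $1-(1-\alpha)\omega(\alpha)$ for the bounded penalty $\omega(\alpha)=(1+\alpha)/M_\gamma$.

\section{Moment-free bounds and the limit of their improvement}\label{sec:main}

We first show that $a$ gives the size of an extreme contour, and that a quantile can be much smaller only near one axis.

\begin{theorem}[Two-sided bound]\label{thm:two}~
\begin{enumerate}
\item For all $0<\alpha<1$ and $u\in\sph$, we have $\|q_X(\alpha u)\|\le a\big((1-\alpha)/2\big)$.
\item If $\E R^2=\infty$, then $\sup_u\|q_X(\alpha u)\|\ge a\big(65(1-\alpha)\big)$ for all $\alpha$ close to $1$.
\item If $\E R^2=\infty$, there are an integer $n_0$ and unit vectors $z_n$, depending only on the law of $X$, such that whenever $r=\|q_X(\alpha u)\|$ lies in $[r_n,r_{n+1})$ with $n\ge n_0$,
\begin{equation}\label{eq:block}
\big(1-\langle u,z_n\rangle^2\big)\,\Psi(r)\le128\,(1-\alpha).
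\end{equation}
\end{enumerate}
\end{theorem}

If $\pr(R>r)=O(r^{-\beta})$ with $0<\beta<2$, part 1 gives the rate $O((1-\alpha)^{-1/\beta})$. The exponents in \cite[Corollary 3.2]{SKV} are $1$ when the mean exists, and larger than $1+1/\beta$ otherwise. The angle estimate behind part 1 is familiar from work on the geometric median \cite[Lemma 2.1]{Minsker}.

The lower bounds rest on a substitute for the covariance matrix. With $\bar X$ an independent copy of $X$ and $\bar R=\|\bar X\|$, put
\[
M(r)=\E\,\frac{(X-\bar X)(X-\bar X)^\top}{\max(r,R,\bar R)^2},\qquad r>0 .
\]
In the order $\succeq$, the matrix $M(r)$ is nonincreasing and $r^2M(r)$ is nondecreasing. The next inequality is a moment-free counterpart of the covariance formula in \cite{GS2017}. The idea of comparing two independent copies comes from \cite[Proposition 3.6]{SKV}.

\begin{proposition}\label{prop:pair}
If $r>0$ and $\|q_X(\alpha u)\|\le r$, then $\tr M(r)-\langle M(r)u,u\rangle\le32(1-\alpha)$.
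\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Let $q=q_X(\alpha u)$, $\bar V=V(\bar X)$ and $\Pi=I-uu^\top$. By \eqref{eq:foc}, $X-\bar X=\|q-\bar X\|\bar V-\|q-X\|V$, so that
\[
\|\Pi(X-\bar X)\|\le2\max(r,R,\bar R)\big(\|\Pi V\|+\|\Pi\bar V\|\big).
\]
Dividing, squaring and taking expectations gives
\[
\tr M(r)-\langle M(r)u,u\rangle\le16\,\E\|\Pi V\|^2\le16\big(1-\E\langle V,u\rangle^2\big)\le16(1-\alpha^2).\qedhere
\]
\end{proof}

The map $A\mapsto\tr A-\langle Au,u\rangle=\tr(\Pi A\Pi)$ is monotone for $\succeq$. Its value at $M(1)$ is continuous in $u$, and positive because $X$ is not carried by a line. Take $r=\max(1,\|q_X(\alpha u)\|)$ and use $M(r)\succeq r^{-2}M(1)$. This gives a constant $c_X>0$ such that, for $\alpha$ close to $1$,
\begin{equation}\label{eq:half}
\inf_u\|q_X(\alpha u)\|\ge c_X(1-\alpha)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
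1. Suppose $q=q_X(\alpha u)\neq0$, and put $r=\|q\|$ and $w=q/r$. If $R<r$, the angle between $q-X$ and $q$ is acute and has sine at most $R/r$, so $1-\langle V,w\rangle\le R^2/r^2$. In all cases $1-\langle V,w\rangle\le2$. Hence $1-\alpha\le1-\alpha\langle u,w\rangle\le2\Psi(r)$, and \eqref{eq:a} applies.

2. Choose $m>0$ with $\pr(R\le m)\ge0.9$. On the event $\{\bar R\le m,\ R>10m\}$ we have $\|X-\bar X\|\ge0.9R$. Using this event and the disjoint one with $R$ and $\bar R$ exchanged, we get, for $r\ge m$,
\[
\tr M(r)\ge2\,(0.9)^3\big(\Psi(r)-100m^2/r^2\big).
\]
Since $r^2\Psi(r)\to\infty$, there is $r_*$ such that $\tr M(r)\ge\Psi(r)$ for all $r\ge r_*$.

Let $A\succeq0$, and let $z$ be a unit eigenvector for its largest eigenvalue. That eigenvalue is at most $\tr A$, and all the others are at most $\frac12\tr A$. Therefore
\begin{equation}\label{eq:eig}
\tr A-\langle Au,u\rangle\ge\tfrac12\big(1-\langle u,z\rangle^2\big)\tr A .
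\end{equation}
Write $z(r)$ for such an eigenvector of $M(r)$. Proposition~\ref{prop:pair} yields
\begin{equation}\label{eq:axis}
\big(1-\langle u,z(r)\rangle^2\big)\Psi(r)\le64(1-\alpha)\qquad\text{if }r\ge\max\big(r_*,\|q_X(\alpha u)\|\big).
\end{equation}
For $\alpha$ close to $1$, the radius $r=a(65(1-\alpha))$ exceeds $r_*$ and satisfies $\Psi(r)\ge65(1-\alpha)$. By \eqref{eq:axis}, $\|q_X(\alpha u)\|>r$ for $u$ orthogonal to $z(r)$.

3. Let $r_*\le r_n\le r<r_{n+1}$. If $\Psi(r_{n+1})=\frac12\Psi(r_n)$, put $A=M(r_{n+1})$ and $z_n=z(r_{n+1})$. Otherwise $r_{n+1}^2\Psi(r_{n+1})=2r_n^2\Psi(r_n)$, and we put $A=(r_n/r)^2M(r_n)$ and $z_n=z(r_n)$. In both cases $M(r)\succeq A$ and $\tr A\ge\frac12\Psi(r)$. Now \eqref{eq:block} follows from Proposition~\ref{prop:pair} and \eqref{eq:eig}.
\end{proof}

We now fix the direction and let the order tend to $1$. Given a penalty $\omega$, write
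\[
\Lambda_X(u)=\liminf_{\alpha\to1}\frac{\|q_X(\alpha u)\|}{a\big((1-\alpha)\,\omega(\alpha)\big)} .
\]
The following is our main result.

\begin{theorem}[Series test]\label{thm:test}
Let $\mu$ be a law on $[0,\infty)$ with infinite second moment, let $\omega$ be a penalty, and let $0<s\le d-1$.
\begin{enumerate}
\item If $\sum_n\omega(\alpha_n)^{-s/2}<\infty$, then for every $X\in\calP(\mu)$ we have $\Lambda_X(u)=\infty$ for all $u$ outside a set of $\calH^s$-measure zero.
\item If $\sum_n\omega(\alpha_n)^{-s/2}=\infty$, then there are $X\in\calP(\mu)$ and a compact set $K\subset\sph$ with $\calH^s(K)>0$ such that $\Lambda_X(u)=0$ for every $u\in K$. For $s=d-1$ one can take $K=\sph$. If $\mu$ has a positive density, so does this $X$.
\end{enumerate}
\end{theorem}

In terms of univariate quantiles, the case $s=d-1$ answers the question raised by \eqref{eq:SKV}.

\begin{cor}[Integral test]\label{cor:test}
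Let $\omega$ be a penalty and $\theta\in\real^d$. Consider the inequality
\begin{equation}\label{eq:max}
\|q_X(\alpha u)-\theta\|\ \ge\ \sup_{\|w\|=1}\Big|Q_{w^\top X}\big(1-(1-\alpha)\omega(\alpha)\big)-w^\top\theta\Big|
\end{equation}
and the integral $J=\int_0^1\omega(\alpha)^{-(d-1)/2}(1-\alpha)^{-1}\,d\alpha$.
\begin{enumerate}
\item If $J<\infty$, then for every $X$ not carried by a line and almost every $u$, there is $\alpha(u)<1$ such that \eqref{eq:max} holds for all $\alpha\in(\alpha(u),1)$.
\item If $J=\infty$, then for each $\beta\in(0,2)$ there is an $X$ with a positive density and $\pr(\|X\|>r)=(1+r)^{-\beta}$ such that, for every $u$ and every $\theta$, the left side of \eqref{eq:max} divided by the right side has lower limit $0$ as $\alpha\to1$.
\end{enumerate}
\end{cor}

\begin{rem}[On the critical penalty]\label{rem:crit}
Let $\nu(\alpha)=1+\#\{n:\alpha_n\le\alpha\}$. For $\omega=\nu^\kappa$, the series converges exactly when $\kappa s>2$. So for every $\mu$ with infinite second moment, the critical exponent for almost every direction is $\kappa=2/(d-1)$. For larger $\kappa$, the largest Hausdorff dimension of $\{u:\Lambda_X(u)<\infty\}$ over $X\in\calP(\mu)$ is exactly $2/\kappa$.

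If $\pr(R>r)\sim Cr^{-\beta}$ with $0<\beta<2$, then $\Psi(r)\sim\frac{2C}{2-\beta}r^{-\beta}$ and $r_{n+1}/r_n$ is bounded. Hence $a(\varepsilon)\asymp\varepsilon^{-1/\beta}$ and $\nu(\alpha)\asymp\log\frac1{1-\alpha}$. If $\pr(R>r)\sim Cr^{-2}$, then $r^2\Psi(r)\sim2C\log r$. Hence $\log r_n\asymp2^n$ and $\nu(\alpha)\asymp\log\log\frac1{1-\alpha}$.
\end{rem}

\begin{rem}[On the role of the second moment]
If $\E R^2<\infty$, then $a(\varepsilon)\le(\E R^2/\varepsilon)^{1/2}$. By \eqref{eq:half} and Theorem~\ref{thm:two}, the ratio $\|q_X(\alpha u)\|/\sup_w\|q_X(\alpha w)\|$ then stays away from $0$ as $\alpha\to1$, uniformly in $u$. No other radial law forces this, even in a single direction. Indeed, the penalty $\omega\equiv65$ gives, for each $\mu$ with infinite second moment, an $X\in\calP(\mu)$ for which the ratio has lower limit $0$ for all $u$.
\end{rem}

\begin{rem}[On symmetric distributions]
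The examples in Corollary~\ref{cor:test} cannot be symmetric. Suppose that $X$ and $-X$ have the same law. Let $q=q_X(\alpha u)$ and $V'=V(-X)$. By \eqref{eq:foc}, $\E\|V-u\|^2\le2(1-\alpha)$, so $\E\|V-V'\|^2\le8(1-\alpha)$. If $R>\|q\|$, then $\langle q-X,q+X\rangle<0$ and $\|V-V'\|^2>2$. Hence $\pr(R>\|q\|)\le4(1-\alpha)$ in every direction.

This applies to the example in \cite[Appendix A]{SKV}, which has a Gaussian copula and Student margins with $1.2$ and $2.2$ degrees of freedom. With Theorem~\ref{thm:two}, it gives the exact order $(1-\alpha)^{-1/1.2}$. The right side of \eqref{eq:SKV} is $O((1-\alpha)^{-1/2.2})$ for that law.
\end{rem}

All our examples are obtained by placing the mass at distance $r$ from the origin close to a prescribed direction $-v(r)$.

\begin{proposition}\label{prop:build}
Let $\mu$ have infinite second moment and let $v:[0,\infty)\to\sph$ be Borel. Put
\[
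H(\rho,u)=\frac1{\rho^2}+\E\Big[\min\Big(1,\frac{R^2}{\rho^2}\Big)\|u-v(R)\|^2\Big],\qquad R\sim\mu .
\]
There is $X\in\calP(\mu)$, with a positive density if $\mu$ has one, such that for all $u\in\sph$,
\[
\Psi(\rho)\le\tfrac1{24}\quad\text{and}\quad6H(\rho,u)<1-\alpha\le\tfrac12\qquad\Longrightarrow\qquad\|q_X(\alpha u)\|<\rho .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:build}]
Given $R$, let $\eta=\frac18\max(1,R)^{-2}$. Draw $\Theta$ uniformly from $\sph$ with probability $\eta$, and otherwise uniformly from the cap $\{y\in\sph:\|y+v(R)\|^2\le4\eta\}$. Set $X=R\Theta$. The conditional law of $\Theta$ has a positive density on the sphere. So $X\in\calP(\mu)$, it has no atom outside the origin, and it has a positive density if $\mu$ does. Since $\E[\|\Theta+v(R)\|^2\mid R]\le\max(1,R)^{-2}$,
\begin{equation}\label{eq:noise}
\E\big[\min(1,R^2/r^2)\,\|\Theta+v(R)\|^2\big]\le r^{-2}\qquad\text{for all }r>0.
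\end{equation}

Assume the two conditions, and suppose that $q=q_X(\alpha u)$ has norm $r\ge\rho$. Put $w=q/r$. Almost surely $V=y/\|y\|$, where
\[
y=\frac{q-X}{r+R}=w-\frac{R}{r+R}(\Theta+w).
\]
We have $\|V-w\|\le\big|1-\|y\|\big|+\|y-w\|\le2\|y-w\|$, and so
\[
1-\langle V,w\rangle=\tfrac12\|V-w\|^2\le2\min(1,R^2/r^2)\,\|\Theta+w\|^2 .
\]
Write $\Theta+w=(\Theta+v(R))+(u-v(R))+(w-u)$ and take expectations. By \eqref{eq:foc} and \eqref{eq:noise},
\[
1-\alpha+\frac\alpha2\|u-w\|^2=1-\alpha\langle u,w\rangle\le6H(r,u)+6\Psi(r)\|u-w\|^2 .
\]
As $6\Psi(r)\le\frac14\le\frac\alpha2$, we obtain $1-\alpha\le6H(r,u)\le6H(\rho,u)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}, part 1]
The hypothesis implies $\omega(\alpha)\to\infty$. Suppose $\Lambda_X(u)<A$ for an integer $A\ge1$. By \eqref{eq:a}, there is a sequence $\alpha\to1$ along which $r=\|q_X(\alpha u)\|$ satisfies
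\[
\Psi(r)\ge(1-\alpha)\,\omega(\alpha)/A^2\ge1-\alpha .
\]
Define $n$ by $r_n\le r<r_{n+1}$. Then $n\to\infty$ by \eqref{eq:half}. Also $1-\alpha\le\Psi(r_n)$, so $\omega(\alpha)\ge\omega(\alpha_n)$. By \eqref{eq:block},
\[
\min\big(\|u-z_n\|^2,\|u+z_n\|^2\big)\le2\big(1-\langle u,z_n\rangle^2\big)\le256A^2/\omega(\alpha_n).
\]
Thus $u$ lies in infinitely many of the balls with centres $\pm z_n$ and radii $16A\,\omega(\alpha_n)^{-1/2}$. The $s$-th powers of these radii are summable, so such points form an $\calH^s$-null set. It remains to take the union over $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}, part 2]
We let $v$ run through small pieces of $K$, spending a bounded number of shells $[r_n,r_{n+1})$ per piece on average. By \eqref{eq:shell}, the influence of a shell decays geometrically. A long jump of $v$ therefore does no harm if $v$ pauses before and after it.

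\smallskip
{\it Step 1: coding the directions.} Put $b=2^{d-1}$ and $\lambda=b^{-1/s}\le\frac12$. Let $F\subset[0,1]^{d-1}$ be obtained by repeatedly keeping the $b$ corner subcubes of relative side $\lambda$. This is a self-similar set satisfying the open set condition, with $b\lambda^s=1$, so $\calH^s(F)>0$ \cite[Theorem 9.3]{Falconer}. If $s<d-1$, let $K$ be its image under a bi-Lipschitz embedding of the cube into $\sph$. If $s=d-1$, then $F$ is the whole cube, and $K=\sph$ is a Lipschitz image of $F$ by spherical coordinates. In both cases there are a constant $C_0$ and a surjection $\pi:\{0,\dots,b-1\}^{\mathbb N}\to K$ with
\begin{equation}\label{eq:code}
\|\pi(x)-\pi(x')\|\le C_0\lambda^m\quad\text{if $x$ and $x'$ share their first $m\ge0$ digits.}
\end{equation}
We apply $\pi$ to finite words by padding them with zeros.

\smallskip
{\it Step 2: choosing the pieces.} Fix an integer $L\ge1$ with $\lambda^{-2/L}\le\sqrt2$. For the integers $k$ with $2^k\ge8L$, let $h_k$ be the largest integer with $8Lb^{h_k}\le2^k$, and put $\omega_k=\omega(\alpha_{2^{k+2}})$. By Cauchy condensation, $\sum_k2^k\omega_k^{-s/2}=\infty$. Choose $1\le g_k\to\infty$ so slowly that $\sum_k2^k(g_k\omega_k)^{-s/2}=\infty$. Let $m_k$ be the smallest integer $m_k\ge h_k$ with
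\begin{equation}\label{eq:mk}
\lambda^{2m_k}\le\frac1{g_k\omega_k},\qquad\text{that is,}\qquad b^{m_k}\ge(g_k\omega_k)^{s/2},
\end{equation}
and put $\ell_k=m_k-h_k$. By the choice of $h_k$ and $m_k$,
\[
b^{-\ell_k}\ge\min\Big(1,\ \frac{2^k(g_k\omega_k)^{-s/2}}{8Lb^2}\Big),
\]
so $\sum_kb^{-\ell_k}=\infty$. The sum still diverges over $\mathcal I=\{k:\ell_k\le k\}$. For $k\in\mathcal I$ we have $m_k\le2k$.

There are words $\sigma_k$ of length $\ell_k$, $k\in\mathcal I$, such that every infinite sequence of digits begins with $\sigma_k$ for infinitely many $k$. To see this, split $\mathcal I$ into infinitely many finite groups, each with $\sum b^{-\ell_k}\ge1$. Treat the indices of one group in order of nondecreasing $\ell_k$. At each step, the sequences not yet covered in this group form a union of cylinders of the current length. Choose one of them if any is left, and an arbitrary word otherwise. A cylinder of length $\ell$ has uniform product measure $b^{-\ell}$, so each group covers all sequences.

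\smallskip
{\it Step 3: the schedule.} For $k\in\mathcal I$ and $0\le i<b^{h_k}$, let $[i]$ be the base-$b$ expansion of $i$ with $h_k$ digits, the most significant first. Put
\[
T(i)=\sum_{t\ge0}\lfloor i/b^t\rfloor\le2i,\qquad n_k(i)=2^k+2^{k-2}+2L\,T(i).
\]
Since $4Lb^{h_k}\le2^{k-1}$,
\begin{equation}\label{eq:margin}
2^k+2^{k-2}\le n_k(i)<2^{k+1}-2^{k-2}.
\end{equation}
Assign each integer $n\in[2^k,2^{k+1})$ to an $i$ for which $|n-n_k(i)|$ is smallest, and set $v=\pi(\sigma_k[i])$ on $[r_n,r_{n+1})$. At all remaining radii, let $v$ be a fixed unit vector. Let $X$ be given by Proposition~\ref{prop:build}.

\smallskip
{\it Step 4: estimating $H$.} Fix $u=\pi(x)\in K$, and take one of the infinitely many $k\in\mathcal I$ for which $x$ begins with $\sigma_k$. Then $x$ begins with $\sigma_k[i]$ for some $i$. Put $N=n_k(i)$ and $\rho=r_N$.

Suppose $n\in[2^k,2^{k+1})$ is assigned to $i'$. Let $j\in\{0,\dots,h_k\}$ be the smallest integer with $\lfloor i/b^j\rfloor=\lfloor i'/b^j\rfloor$. Every term of $T$ is nondecreasing, and the terms with $t<j$ differ at $i$ and $i'$. Hence $|T(i)-T(i')|\ge j$, and
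\[
2Lj\le|n_k(i)-n_k(i')|\le2|n-N|.
\]
The sequence $x$ and the word $\sigma_k[i']$ share $m_k-j$ initial digits. By \eqref{eq:code} and the choice of $L$,
\[
\|u-v(r)\|^2\le C_0^2\lambda^{2m_k-2j}\le C_0^2\lambda^{2m_k}\,2^{|n-N|/2},\qquad r_n\le r<r_{n+1}.
\]
By \eqref{eq:shell}, the radii in $[r_{2^k},r_{2^{k+1}})$ therefore contribute at most
\[
2C_0^2\lambda^{2m_k}\Psi(\rho)\sum_{n\in\mathbb Z}2^{-|n-N|/2}\le12C_0^2\lambda^{2m_k}\Psi(\rho)
\]
to $H(\rho,u)$. By \eqref{eq:local}, \eqref{eq:rn} and \eqref{eq:margin}, all other radii contribute at most $8\cdot2^{-2^{k-2}}\Psi(\rho)$. By \eqref{eq:rn} again, $\rho^{-2}\le2^{-2^k}\Psi(\rho)/\Psi(1)$. The last two terms are $o(\lambda^{2m_k}\Psi(\rho))$, because $\lambda^{2m_k}\ge\lambda^{4k}$. So there is a constant $C_1\ge1$, independent of $k$, with
\[
6H(\rho,u)<C_1\lambda^{2m_k}\Psi(\rho).
\]

\smallskip
{\it Step 5: conclusion.} Define $\alpha$ by $1-\alpha=C_1\lambda^{2m_k}\Psi(\rho)$. As $k\to\infty$, we have $\Psi(\rho)\to0$ and $\alpha\to1$. For large $k$, Proposition~\ref{prop:build} thus gives $\|q_X(\alpha u)\|<\rho$. For large $k$ we also have
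\[
1-\alpha\ge\lambda^{4k}\,\Psi(r_{2^{k+1}})\ge2^{-2^{k+1}}\Psi(r_{2^{k+1}})\ge\Psi(r_{2^{k+2}}),
\]
so that $\omega(\alpha)\le\omega_k$. By \eqref{eq:mk}, $(1-\alpha)\omega(\alpha)\le C_1\Psi(\rho)/g_k$. Once $g_k\ge C_1$, \eqref{eq:a} gives
\[
a\big((1-\alpha)\omega(\alpha)\big)\ge\sqrt{g_k/C_1}\;\rho>\sqrt{g_k/C_1}\;\|q_X(\alpha u)\| .
\]
Since $g_k\to\infty$, we conclude that $\Lambda_X(u)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
By monotonicity, for any $c\in(0,1)$, the integral $J$ is finite if and only if $\sum_n\omega(1-c^n)^{-(d-1)/2}<\infty$.

1. By \eqref{eq:aQ}, and since $a(\varepsilon)\to\infty$, it suffices to show that $\Lambda_X(u)=\infty$ for almost every $u$. If $\E R^2=\infty$, this follows from Theorem~\ref{thm:test} and $\alpha_n\ge1-2^{-n}$. If $\E R^2<\infty$, it follows for every $u$ from \eqref{eq:half}, since $a(\varepsilon)=O(\varepsilon^{-1/2})$ and $\omega(\alpha)\to\infty$.

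2. For this radial law, Remark~\ref{rem:crit} gives $a(\varepsilon)\asymp\varepsilon^{-1/\beta}$, and $1-\alpha_n\ge c^n$ for some $c\in(0,1)$ and all $n\ge1$. The series with $s=d-1$ therefore diverges, and Theorem~\ref{thm:test} provides an $X$ with a positive density and $\Lambda_X\equiv0$. For small $\varepsilon$, let $r=(2d\varepsilon)^{-1/\beta}-1$, so that $\pr(R>r)=2d\varepsilon$. One of the $2d$ signed coordinate vectors $w$ satisfies $\pr(w^\top X>r/\sqrt d)\ge\varepsilon$, and so $Q_{w^\top X}(1-\varepsilon)\ge r/\sqrt d$. Hence the right side of \eqref{eq:max} is eventually at least a positive constant times $a((1-\alpha)\omega(\alpha))$, and the claim follows.
\end{proof}

Theorem~\ref{thm:test} allows a null set of exceptional directions. If no exception is allowed, the law of $\|X\|$ guarantees no rate beyond \eqref{eq:half}, however heavy its tail.

\begin{proposition}\label{prop:baire}
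Let $\mu$ have infinite second moment and let $\varphi(\alpha)\to\infty$ as $\alpha\to1$. There is $X\in\calP(\mu)$ such that
\[
\liminf_{\alpha\to1}\frac{\sqrt{1-\alpha}\;\|q_X(\alpha u)\|}{\varphi(\alpha)}=0
\]
for all $u$ in a dense $G_\delta$ subset of $\sph$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:baire}]
Let $(v_i)$ be dense in $\sph$ and put $t_1=1$. Given $t_i$, choose $\rho_i>t_i$ so large that $\Psi(\rho_i)\le1/24$ and that $\alpha^{(i)}=1-64t_i^2/\rho_i^2$ satisfies $\alpha^{(i)}\ge1-2^{-i}$ and $\varphi(\alpha^{(i)})\ge i\,t_i$. Then choose $t_{i+1}>\rho_i$ with $\Psi(t_{i+1})\le\rho_i^{-2}$. Apply Proposition~\ref{prop:build} with $v=v_i$ on $[t_i,t_{i+1})$ and $v=v_1$ on $[0,1)$.

If $\|u-v_i\|<1/\rho_i$, then \eqref{eq:local} gives $H(\rho_i,u)\le10t_i^2/\rho_i^2$. Hence $\|q_X(\alpha^{(i)}u)\|<\rho_i$, and the ratio in the statement is at most $8/i$ at $\alpha^{(i)}$. By Baire's theorem, the directions with $\|u-v_i\|<1/\rho_i$ for infinitely many $i$ form a dense $G_\delta$ set.
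\end{proof}

\section{Under a tail index condition}\label{sec:index}

We now assume that the norm has a tail index, in the weak sense that
\begin{equation}\label{eq:index}
\mu\big((r,\infty)\big)=r^{-\beta+o(1)}\quad\text{as }r\to\infty,\qquad0<\beta<2 .
\end{equation}
Nothing is assumed about $X/\|X\|$. Then $\Psi(r)=r^{-\beta+o(1)}$ and $a(\varepsilon)=\varepsilon^{-1/\beta+o(1)}$. Call a direction $u$ \emph{slow} for $X$ if
\[
\liminf_{\alpha\to1}\frac{\log\|q_X(\alpha u)\|}{\log\frac1{1-\alpha}}<\frac1\beta .
\]
By Theorem~\ref{thm:two}, this quotient converges to $1/\beta$ in every direction that is not slow. The slow directions are thus exactly those in which it fails to recover the tail index. We describe them through the following class, which Hyllengren introduced in the plane to study the Valiron deficient values of meromorphic functions of finite order.

\begin{definition}[Hyllengren set; cf.\ \cite{Hyllengren}]
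A set $E\subset\sph$ is a \emph{Hyllengren set} if there are $\xi>1$ and unit vectors $v_1,v_2,\dots$ such that each $u\in E$ satisfies $\|u-v_m\|\le\exp(-\xi^m)$ for infinitely many $m$.
\end{definition}

\begin{theorem}[Slow directions]\label{thm:slow}
Let $\mu$ satisfy \eqref{eq:index} and let $E\subset\sph$. There exists $X\in\calP(\mu)$ for which every $u\in E$ is slow if and only if $E$ is a countable union of Hyllengren sets.
\end{theorem}

\begin{rem}
Under \eqref{eq:index}, the slow directions therefore have Hausdorff dimension zero, although they can form a residual set. In all other directions the exponent $1/\beta$, obtained in \cite{GS2015} under MRV, holds with no assumption on the angular distribution and no density.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
{\it Necessity.} For $\xi>1$, let $E_\xi$ be the set of $u$ such that $1-\alpha\le\|q_X(\alpha u)\|^{-\beta\xi^2}$ along a sequence $\alpha\to1$. Every slow direction lies in $E_\xi$ for some rational $\xi>1$. Subsets of Hyllengren sets are Hyllengren sets, so it suffices to treat one $E_\xi$.

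Put $\rho_m=\exp(\xi^m)$. For $u\in E_\xi$ and $\alpha$ in the corresponding sequence, define $m$ by $\rho_{m-1}<\|q_X(\alpha u)\|\le\rho_m$. Then $m\to\infty$ and $1-\alpha\le\rho_m^{-\beta\xi}$. By \eqref{eq:axis},
\[
1-\langle u,z(\rho_m)\rangle^2\le\rho_m^{-\beta(\xi-1)+o(1)} .
\]
So for infinitely many $m$, the direction $u$ is within $\exp(-c\,\xi^m)$ of one of $\pm z(\rho_m)$, where $c=\beta(\xi-1)/3$. Put $v_{2m-1}=z(\rho_m)$ and $v_{2m}=-z(\rho_m)$. Since $\xi^{2m/3}\le c\,\xi^m$ for large $m$, the set $E_\xi$ is a Hyllengren set with parameter $\xi^{1/3}$.

{\it Sufficiency.} Let $E=\bigcup_{j\ge1}E_j$, where $E_j$ is a Hyllengren set with parameter $\xi_j$ and vectors $v_{j,m}$. Choose integers $p_j\ge1/\log\xi_j$. For each $j$, cut each of the intervals $[i+2^{-j},i+2^{1-j})$, $i=0,1,\dots$, into $p_j$ equal half-open intervals. Number the resulting intervals $I_{j,1},I_{j,2},\dots$ from left to right. All the $I_{j,m}$ are disjoint, and $I_{j,m}\subset[m/p_j-1,\,m/p_j+1]$. Put $v(r)=v_{j,m}$ when $\log\log r\in I_{j,m}$, and let $v$ be constant elsewhere. Let $X$ be given by Proposition~\ref{prop:build}.

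Fix $u\in E_j$ and take $m$ with $\|u-v_{j,m}\|\le\exp(-\xi_j^m)$. Define $\rho$ by letting $\log\log\rho$ be the midpoint of $I_{j,m}$. Then $\rho\to\infty$ with $m$, and $\log\rho\le3\xi_j^m$, so $\|u-v_{j,m}\|\le\rho^{-1/3}$. Moreover, $v=v_{j,m}$ on $[\rho^{1/\tau},\rho^\tau)$, where $\tau=\exp(2^{-j-1}/p_j)>1$ does not depend on $m$. By \eqref{eq:local},
\[
H(\rho,u)\le\rho^{-2}+\rho^{-2/3}\Psi(\rho)+4\rho^{2/\tau-2}\Psi(\rho^{1/\tau})+4\Psi(\rho^\tau)\le\rho^{-\beta-2\delta+o(1)},
\]
where $2\delta=\min\{2/3,\ (2-\beta)(1-1/\tau),\ \beta(\tau-1)\}>0$. For large $m$, Proposition~\ref{prop:build} applies with $1-\alpha=\rho^{-\beta-\delta}$ and gives $\|q_X(\alpha u)\|<(1-\alpha)^{-1/(\beta+\delta)}$. There are infinitely many such $m$, so $u$ is slow.
\end{proof}

\section{Conclusion}

For distributions not carried by a line, the moment-free lower bound of \cite{SKV} can be raised from the lightest tail to the heaviest, in almost every direction and for sufficiently extreme orders. Among monotone changes of level, the integral test identifies exactly those that make this possible for all distributions. The critical factor is $(\log\frac1{1-\alpha})^{2/(d-1)}$, and at that factor a single distribution violates the bound in all directions. We also obtained the corresponding test for each radial law with infinite second moment and, for a tail index in $(0,2)$, a characterization of the sets on which the growth exponent can be exceptional.

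\appendix
\section{An Explicit Example in the Plane}\label{app}

For $d=2$ the critical factor is $\log^2\frac1{1-\alpha}$, and a slowly turning spiral already exhibits it. Let $\pr(R>r)=(1+r)^{-\beta}$ with $0<\beta<2$. Let $X$ be given by Proposition~\ref{prop:build} with
\[
v(r)=(\cos\log\log r,\ \sin\log\log r)\quad\text{for }r\ge3,\qquad v(r)=v(3)\quad\text{for }r<3 .
\]
By Theorem~\ref{thm:two}, $\sup_u\|q_X(\alpha u)\|\asymp(1-\alpha)^{-1/\beta}$ as $\alpha\to1$.

Fix any direction $u$. There are arbitrarily large $\rho\ge9$ with $v(\rho)=u$. For $r\ge\sqrt\rho$, the mean value theorem gives $\|u-v(r)\|\le2|\log(r/\rho)|/\log\rho$. The density of $R$ is at most $\beta r^{-\beta-1}$, so
\[
H(\rho,u)\le\frac1{\rho^2}+\frac{4\Psi(\sqrt\rho)}{\rho}+\frac{4\beta\rho^{-\beta}}{\log^2\rho}\int_0^\infty\min(1,t^2)\,\frac{\log^2t}{t^{1+\beta}}\,dt=O\Big(\frac{\rho^{-\beta}}{\log^2\rho}\Big).
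\]
Apply Proposition~\ref{prop:build} with $1-\alpha$ equal to a large constant times $\rho^{-\beta}/\log^2\rho$. In every direction, this gives orders $\alpha$ arbitrarily close to $1$ at which
\[
\|q_X(\alpha u)\|\le C_\beta\,(1-\alpha)^{-1/\beta}\Big(\log\frac1{1-\alpha}\Big)^{-2/\beta}.
\]

\end{document}
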